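\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\d{\,\mathrm{d}}
\def\id{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{oss}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Regularity of Gromov--Monge Maps via Optimality of the Learned Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

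\begin{document}
\maketitle

\begin{abstract}
Cost-regularized unbalanced optimal transport matches measures on $\R^p$ and $\R^q$, $p\ge q$, by learning a cost $-\ip{Mx}{y}$ together with the plan. Its balanced case is the inner-product Gromov--Wasserstein problem. However, the regularity that Brenier's theorem gives to the resulting Monge map deteriorates with the smallest singular value of $M$, and it does not reach the coordinates that a rank-deficient $M$ ignores. We show that optimality in $M$ removes this difficulty. Wherever the transported source density is bounded below, every optimal map has bounded variation, with an estimate that holds for all targets, all ranks and all marginal penalties. The estimate has a sharp dimension-free constant, and for $p>q$ it also holds at local minimizers. The exact regularity of the ignored coordinates is $H^1$, and the estimate fails if the Frobenius constraint is replaced by any Schatten constraint of exponent below $2$. We prove a uniform variation bound for the squared-distance Gromov--Wasserstein problem as well. Finally, when $M$ is quadratically identifiable and has rank $k\ge5$, the empirical plan recovers all $q$ coordinates of the map in the interior at the rate $n^{-1/k}$, which is minimax optimal in the balanced case.
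\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two measures through a ground cost. No such cost is given when the measures live in different spaces, as two modalities of a single-cell experiment do \cite{scot}. The Gromov--Wasserstein (GW) problem \cite{memoli} and cost-regularized OT \cite{amjj,scp} respond by learning the cost along with the plan. Pardini and Papagiannouli \cite{pp} extended the second approach to unbalanced transport. In their model a source on $\R^p$ and a target on $\R^q$, $p\ge q$, are matched under the cost $-\ip{Mx}{y}$, with $M$ free in a Frobenius ball. The object used in applications is the resulting Monge map $T$.

The existence of this map is well understood. Vayer \cite{vayer} obtained it when the optimal $M$ has full rank. Dumont, Lacombe and Vialard \cite{dlv} removed that hypothesis, and their result was carried over to cost-regularized OT in \cite{scp}. Statements that \emph{every} optimal plan is deterministic appear in \cite[Theorem 4.2]{pp} and, for GW with a source of strictly larger dimension, in \cite{ell}.

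Beyond existence, the theory treats $M$ as if it had been prescribed. This has two drawbacks. First, $M$ may be \emph{ill-conditioned}. Brenier's theorem controls $M^\top T$, the gradient of a convex function, so every bound on $T$ pays for inverting $M$. For prescribed costs this loss is real, since Brenier maps degenerate to Knothe maps \cite{cgs}. Second, $M$ may be \emph{rank-deficient}. The cost then ignores some coordinates of $y$, and linear OT puts no constraint on them. Accordingly, the approximation result \cite[Theorem 4.4]{pp} assumes a surjective $M$ and a smooth potential, and \cite[Appendix D.2]{pp} leaves statistical guarantees at lower rank open. The stability of optimal maps under sampling is also among the questions raised in \cite{dlv}. Sampling rates are known for the GW value \cite{zgms} and for Brenier maps under a fixed cost \cite{hr,cpp}.

In this work we show that \emph{a learned cost has neither drawback}. Normalize $M$ to be the cross-moment matrix of the plan, and let $\rho$ be the density of the transported source. Our main result says that
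\begin{equation}\label{eq:intro}
DT=HM,\qquad H\succeq0,\qquad \int \mathrm{Var}\big(\ip{x}{e}\,\big|\,Mx\big)\,\rho\d H\preceq I_q
\end{equation}
for every unit vector $e\in\ker M$. A companion inequality covers invertible $M$. If $M$ is surjective, $H$ is the Hessian of the Brenier potential, evaluated at $Mx$. Otherwise $H$ extends that Hessian to the ignored directions. Neither the target nor the singular values of $M$ appear on the right of the inequality. We know of no earlier regularity estimate for these maps that survives the degeneration of $M$. In spirit, \eqref{eq:intro} resembles the universal variation bounds that stability gives for nonlocal minimal surfaces \cite{csv}. All proofs are in the Appendix.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Regularity:} We prove \eqref{eq:intro} and its companion (Theorem \ref{thm:main}), and a uniform variation bound for GW with squared distances when $p>q$ (Theorem \ref{thm:sd}). For both GW problems, the optimal maps from one source to all targets in a ball form a relatively compact set in $L^2$.
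\item \textbf{Sharpness:} The constant is optimal. In a model family, a graph over the visible coordinates is optimal at small amplitude if and only if it is of class $H^1$ (Theorem \ref{thm:h1}). Among Schatten balls, the Frobenius ball is the threshold for bounded variation (Theorem \ref{thm:schatten}).
\item \textbf{Applications:} We obtain a sampling bound for the whole map in which the rank of $M$ replaces the dimension, with no assumption on smoothness or conditioning (Theorem \ref{thm:upper}). A matching lower bound holds in the balanced case (Theorem \ref{thm:lower}).
\end{itemize}

\section{Background}

\paragraph{Notations.}
Plans are finite nonnegative measures on $\R^p\times\R^q$ with finite second moments. The marginals of $\pi$ are $\pi_1,\pi_2$, the set of plans with marginals $\alpha,\beta$ is $\Pi(\alpha,\beta)$, and
\[
C(\pi)\triangleq\int yx^\top\d\pi\in\R^{q\times p}.
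\]
On matrices, $\norm\cdot$ and $\ip\cdot\cdot$ are the Frobenius norm and inner product. A map $T$ is in $BV_{\mathrm{loc}}$ if its distributional derivative $DT$ is a locally finite matrix-valued measure, and $|DT|$ is the total variation of that measure \cite{afp}. The letters $K,c$ denote positive constants that may change from line to line.

\paragraph{Cost-regularized unbalanced OT.}
An entropy function is a convex lower semicontinuous (lsc) function $\varphi\ge0$ with $\varphi(1)=0$. We write $\mathrm D_\varphi$ for the associated divergence \cite{lms}, and $\F_r\triangleq\{M\in\R^{q\times p}:\norm M\le r\}$.

\begin{problem}[$\mathsf C\mathcal R_r\mathsf{UOT}$, \cite{pp}]\label{pb:cr}
Given $\alpha,\beta$ on compact sets $\X\subset\R^p$, $\Y\subset\R^q$, minimize
\[
J(M,\pi)\triangleq-\ip{M}{C(\pi)}+\mathrm D_{\varphi_1}(\pi_1\,|\,\alpha)+\mathrm D_{\varphi_2}(\pi_2\,|\,\beta)
\]
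over $M\in\F_r$ and plans $\pi$ on $\X\times\Y$.
\end{problem}

Minimizers and local minimizers are understood to have finite value, and locality in $\pi$ refers to the weak topology.

\paragraph{Gromov--Wasserstein problems.}
We consider the two standard Euclidean versions.

\begin{problem}[\textsf{GW-IP} and \textsf{GW-SD}]
Given probability measures $\alpha,\beta$, minimize over $\pi\in\Pi(\alpha,\beta)$, respectively,
\[
\iint\big(\ip x{x'}-\ip y{y'}\big)^2\d\pi\d\pi,\qquad \iint\big(|x-x'|^2-|y-y'|^2\big)^2\d\pi\d\pi .
\]
\end{problem}

Up to terms fixed by the marginals, the first objective is $-2\norm{C(\pi)}^2$. Hence \textsf{GW-IP} is the balanced case of Problem \ref{pb:cr}. For centered marginals the second objective is, in the same sense,
\begin{equation}\label{eq:sdexp}
-8\norm{C(\pi)}^2-4\int|x|^2|y|^2\d\pi .
\end{equation}

\section{Regularity of Monge Maps}

Optimality for a prescribed cost says that no competitor does better. Optimality for a learned cost also says how much worse a competitor must do.

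\begin{defn}[Stable pairs]
A pair $(M,\pi)$ is \emph{stable} if
\begin{equation}\label{eq:stable}
\norm{C(\pi')-C(\pi)}^2\le2\ip{M}{C(\pi)-C(\pi')}
\end{equation}
for all $\pi'\in\Pi(\pi_1,\pi_2)$. It is \emph{locally stable} if this holds for all such $\pi'$ in a weak neighborhood of $\pi$.
\end{defn}

\begin{prop}\label{prop:stable}
Let the entropy functions be arbitrary.
\begin{enumerate}
\item If $(M^*,\pi)$ minimizes Problem \ref{pb:cr}, then $(C(\pi),\pi)$ is stable. If it is a local minimizer and $C(\pi)\ne0$, then $(C(\pi),\pi)$ is locally stable. In both cases $C(\pi)=\norm{C(\pi)}M^*/r$.
\item If $\pi$ is a minimizer (a local minimizer) of \textsf{GW-IP}, then $(C(\pi),\pi)$ is stable (locally stable).
\end{enumerate}
\end{prop}

\subsection{The a priori estimate}

Given $(M,\pi)$, put $V=(\ker M)^\perp$ and $k=\dim V=\rank M$. We write $x=z+s$ with $z\in V$ and $s\in\ker M$. Let $\Omega$ be the open set of points near which $\pi_1$ dominates a positive multiple of Lebesgue measure, and let $U$ be its projection on $V$.

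\begin{theorem}[A priori estimate]\label{thm:main}
Let $(M,\pi)$ be locally stable, with $\pi_1$ absolutely continuous. Suppose that $k<p$, or that $p=q$ and the pair is stable. Then $\pi=(\id,T)_\#\pi_1$ for a map of the form $T(z+s)=S(z)$, and the following hold.
\begin{enumerate}
\item $T\in BV_{\mathrm{loc}}(\Omega;\R^q)$ and $DT=HM$. Here $H=H_V\otimes\mathrm ds$, where $H_V$ is a locally finite measure on $U$ with values in the positive semidefinite $q\times q$ matrices.
\item If $\pi_1\ge\theta\d x$ on a ball $B(x_0,\ell)$, with $\theta>0$, then
\begin{equation}\label{eq:ball}
\int W\d H\preceq I_q,\qquad W(x)\triangleq\frac\theta2\big(\ell^2-|x-x_0|^2\big)_+ .
\end{equation}
\item If $\rho\ge0$ is lsc with $\rho\d x\le\pi_1$, and $e\in\ker M$ is a unit vector, then
\begin{equation}\label{eq:var}
\int_U w_e\d H_V\preceq I_q,\qquad w_e(z)\triangleq\inf_{a\in\R}\int_{\ker M}\big(\ip se-a\big)^2\rho(z+s)\d s .
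\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:var} is the precise form of \eqref{eq:intro}. For absolutely continuous $\pi_1$, the theorem covers every minimizer of Problem \ref{pb:cr} when $p\ge q$, and every local minimizer with $C(\pi)\ne0$ when $p>q$. Its hypotheses concern $\pi_1$ only. This measure equals $\alpha$ in the balanced case, and lies between two positive multiples of $\alpha$ for Kullback--Leibler penalties (Appendix \ref{app:dual}).

\begin{oss}[The constant is optimal]
Consider \textsf{GW-IP} with $\alpha$ uniform on $B(0,\ell)$, of density $\theta$. Since $\nabla W=-\theta x$ on the ball, integration by parts gives $M=C(\pi)=(\int W\d H)M$. So \eqref{eq:ball} is an equality for every target for which $M$ is surjective. If also $p>q$, then \eqref{eq:var} is the same identity.
\end{oss}

\begin{oss}[Prescribed costs]
No such bound holds for prescribed costs, even of full rank. Let $\alpha$ be uniform on $(0,1)^2$, and let $\beta$ be its image under $(x_1,x_2+\sin Nx_1)$. By \cite{cgs}, the optimal maps for $M=\diag(1,\epsilon)$ converge in $L^2$ to this map as $\epsilon\to0$. Its variation on a fixed ball is of order $N$, while the targets stay in a bounded set.
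\end{oss}

\begin{coroll}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item (Variation.) On a ball as in \eqref{eq:ball}, for all $h\in\R^p$ and all unit vectors $f\in\R^q$,
\[
\int W\d|\ip f{DT\,h}|\le|Mh|,\qquad |DT|\big(B(x_0,\ell/2)\big)\le\frac{8\sqrt q}{3\theta\ell^2}\norm M .
\]
\item (Noisy sources.) If $k<p$ and $\pi_1=\mu*\mathcal N(0,\tau^2I_p)$, with continuous density $\rho$, then $\int\rho\d H\preceq\tau^{-2}I_q$.
\item (Sobolev regularity.) If $M^\top T$ is locally Lipschitz on an open set $\Omega'\subset\Omega$, then $T\in H^1_{\mathrm{loc}}(\Omega')$.
\item (Dimension.) If $\pi_1$ is concentrated on $\Omega$, then $\pi_2$ is concentrated on countably many Lipschitz images of $\R^k$.
\end{enumerate}
\end{coroll}

\subsection{Squared distances}

The same mechanism works for \textsf{GW-SD}, although its linearized cost is no longer bilinear.

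\begin{theorem}\label{thm:sd}
Let $p>q$. Let $\alpha,\beta$ be centered and supported in the balls of radius $R$ about the origin, with $\alpha$ absolutely continuous. Every minimizer $\pi$ of \textsf{GW-SD} is induced by a map $T$. If $\alpha\ge\theta\d x$ on a ball $B(x_0,2\ell)$ that does not meet the subspace $V=(\ker C(\pi))^\perp$, then
\[
|DT|\big(B(x_0,\ell)\big)\le K(p,R,\theta,\ell).
\]
\end{theorem}

\begin{coroll}[Compactness]\label{cor:compact}
Let $\alpha$ be a compactly supported probability measure with an lsc density. The optimal maps from $\alpha$ to all probability measures on a fixed ball of $\R^q$ form a relatively compact subset of $L^2(\alpha)$. This holds for \textsf{GW-IP} if $p\ge q$, and for \textsf{GW-SD} if $p>q$.
\end{coroll}

\section{Sharpness}

\subsection{The ignored coordinates}

Corollary \ref{cor:main}(3) has a converse. Let $Q=\prod_{i=1}^k(1,1+i)$, and let $\alpha_0$ be uniform on $Q\times(-b,b)^{p-k}$. The constant $b=b(p,k)>0$ is small and is fixed in Lemma \ref{lem:model}. We write $x=(z,s)$.

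\begin{theorem}[Exact regularity]\label{thm:h1}
Let $1\le k<q\le p$, and let $g\in L^\infty(Q;\R^{q-k})$ satisfy $\int_Q gz^\top\d z=0$. Put $T_\epsilon(x)=(z,\epsilon g(z))$, and consider \textsf{GW-IP} between $\alpha_0$ and $(T_\epsilon)_\#\alpha_0$. The following are equivalent.
\begin{enumerate}
\item $g\in H^1(Q)$.
\item For all small $\epsilon>0$, the map $T_\epsilon$ induces the unique minimizer.
\item For some $\epsilon>0$, the map $T_\epsilon$ induces a local minimizer.
\end{enumerate}
\end{theorem}

In this family the learned matrix has rank $k$, and the cost does not see $g$. The orthogonality condition can always be met by subtracting a linear function. For $k\ge2$, bounded $H^1$ functions can be discontinuous. So the optimal map need not be continuous, even when its visible part is the identity.

\subsection{Other cost regularizers}

Let $\norm\cdot_a$ be the Schatten norm of exponent $a$, and let $a'$ be the conjugate exponent. Exponents below $2$ favor matrices of low rank.

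\begin{theorem}[Schatten threshold]\label{thm:schatten}
Replace $\F_r$ by $\{\norm M_a\le r\}$ in Problem \ref{pb:cr}.
\begin{enumerate}
\item If $2\le a<\infty$ and $(M^*,\pi)$ is a minimizer, then $\big((a-1)\norm{C(\pi)}_{a'}M^*/r,\ \pi\big)$ is stable. Hence Theorem \ref{thm:main} applies when $p\ge q$ and $\pi_1$ is absolutely continuous.
\item If $1\le a<2$, there is a balanced problem with $p=q=2$ and $\alpha$ uniform on a rectangle whose unique optimal plan is induced by a map of infinite variation on every ball in the rectangle.
\end{enumerate}
\end{theorem}

\section{Applications to estimation from samples}\label{sec:stat}

Let $p\ge q$, and let $\X,\Y$ be the closed balls of radius $R$ about the origin. Let $\alpha,\beta$ be probability measures. Both penalties are $\lambda\mathrm D_{\mathrm{KL}}$, where $\lambda\in(0,\infty]$ and $\lambda=\infty$ denotes the balanced problem. Assume that $\alpha$ is absolutely continuous, with density in $[\theta,1/\theta]$ on $B(x_0,4\ell)$, and put $B=B(x_0,\ell)$. Let $(M^*,\pi^*)$ be a minimizer with $C(\pi^*)\ne0$, and let $T_*$ be its Monge map.

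The first result controls a plan by its suboptimality for the cost $M^*$. For a fixed quadratic cost, inequalities of this type go back to \cite{gigli,ln}. Here the constant must survive the degeneration of $M^*$.

\begin{theorem}[Uniform quadratic growth]\label{thm:growth}
Put $G(\pi)=J(M^*,\pi)-J(M^*,\pi^*)$. If $G(\pi)\le1$, then
\[
\int_{B\times\Y}|y-T_*(x)|\d\pi\le K\sqrt{G(\pi)},\qquad K=K(q,R,r,\lambda,\theta,\ell).
\]
\end{theorem}

Symmetries of the marginals can make the optimal matrix non-unique, so estimating a given $T_*$ requires an identifiability condition. With $\U(M)=\min_\pi J(M,\pi)$, we assume that for some $\kappa>0$
\begin{equation}\label{eq:ident}
\U(M)\ge\U(M^*)+\kappa\norm{M-M^*}^2\qquad\text{for all }M\in\F_r .
\end{equation}
Let $\alpha_n,\beta_n$ be the empirical measures of two independent samples of size $n\ge2$, and let $J_n$ be the corresponding objective. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $M^*$, padded with zeros.

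\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:ident}. Let $\hat\pi$ be a measurable function of the samples with $\min_{M\in\F_r}J_n(M,\hat\pi)\le\min J_n+\delta$, where $\delta\in[0,1]$. For every integer $k\ge5$,
\[
\E\int_{B\times\Y}|y-T_*(x)|\d\hat\pi\le K\big(n^{-1/k}+\sqrt{\sigma_{k+1}}+\sqrt\delta\big),
\]
where $K$ depends only on $p,q,k,R,r,\lambda,\theta,\ell,\kappa$.
\end{theorem}

Thus exact minimizers achieve the rate $n^{-1/k}$ whenever $\rank M^*\le k$. The error includes the coordinates that the cost ignores. Solutions of the $\varepsilon$-entropic problem of \cite{pp} are covered with $\delta=K\varepsilon\log n$, because a plan of bounded mass on the sample points has entropy $O(\log n)$ relative to $\alpha_n\otimes\beta_n$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\lambda=\infty$ and $1\le k\le q\le p$. There are $R,\theta,\ell,x_0,\kappa$ and $c>0$, depending only on $p,q,k,r$, such that
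\[
\inf_{\hat\pi}\ \sup_{\alpha,\beta}\ \E\int_{B\times\R^q}|y-T_*(x)|\d\hat\pi\ge c\,n^{-1/k}.
\]
The infimum is over all estimators with first marginal $\alpha_n$. The supremum is over all pairs that satisfy the assumptions of this section, including \eqref{eq:ident}, and have $\rank M^*=k$.
\end{theorem}

\section{Conclusion and future work}

Optimizing the cost gives the Monge map a regularity that no conditioning or rank hypothesis is needed to secure, and it makes the rank the statistical dimension of the problem. Several questions remain. Our estimates are interior or weighted, and we have not studied boundary regularity. We do not know whether the exceptional subspace in Theorem \ref{thm:sd} is necessary. The sampling bounds match only for $k\ge5$ in the balanced case, and they concern approximate global minimizers, whose computation we do not address.

\appendix

\section{Appendix for Section 3}

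\subsection{Proof of Proposition \ref{prop:stable}}

Passing from $\pi$ to $\pi'\in\Pi(\pi_1,\pi_2)$ does not change the divergences, and $\max_{M\in\F_r}\ip MC=r\norm C$. So at a minimizer of either problem, $\norm{C(\pi')}^2\le\norm{C(\pi)}^2$. Expanding the square gives \eqref{eq:stable} with $M=C(\pi)$. The same argument treats local minimizers of \textsf{GW-IP}.

At a local minimizer of Problem \ref{pb:cr}, the matrix $M^*$ maximizes the linear function $\ip\cdot{C(\pi)}$ on $\F_r$ locally, hence globally. This gives the stated relation. The map $C$ is weakly continuous. If $C(\pi)\ne0$, the pair $(rC(\pi')/\norm{C(\pi')},\pi')$ is therefore a nearby competitor when $\pi'$ is near $\pi$, and we conclude as before. \qed

\subsection{Proof of Theorem \ref{thm:main}: A priori estimate}

\emph{Step 1: First-order conditions.}
Let $\pi'\in\Pi(\pi_1,\pi_2)$ and $\Delta=C(\pi')-C(\pi)$. Applying \eqref{eq:stable} to $\pi+t(\pi'-\pi)$ gives $t\norm\Delta^2\le-2\ip M\Delta$ for small $t>0$. Hence $\pi$ is optimal for the cost $-\ip{Mx}y$, and
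\begin{equation}\label{eq:face}
\ip M\Delta=0\quad\Longrightarrow\quad\Delta=0 .
\end{equation}
By cyclical monotonicity and Rockafellar's theorem \cite{villani}, there is a convex function $u$ on $V$ with $M^\top y\in\partial u(z)$ for $\pi$-a.e.\ $(x,y)$. It is finite on $U$. Since the law of $z$ is absolutely continuous, $M^\top y=\nabla u(z)$ almost everywhere.

In Steps 2--5 we assume $k<p$ and fix a unit vector $e\in\ker M$.

\smallskip
\emph{Step 2: The plan is a graph.}
Let $\alpha_z,\beta_z$ be the conditional laws of $x$ and $y$ given $z$. Fix a coordinate $y_j$, and put
\[
\phi_z(x)=\tfrac12\Big(\tanh\ip xe-\int\tanh\ip{x'}e\d\alpha_z(x')\Big),\qquad
\psi_z(y)=\tfrac12\Big(\tanh y_j-\int\tanh y_j'\d\beta_z(y')\Big).
\]
Define $\pi^\pm$ by keeping the law of $z$ and using the conditional laws $(1\pm\phi_z\psi_z)\,\alpha_z\otimes\beta_z$. These plans have the same marginals as $\pi$ and the same law of $(z,y)$. By \eqref{eq:face}, $C(\pi^+)=C(\pi^-)$. Hence the product
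\[
\mathrm{Cov}_{\alpha_z}\big(\ip xe,\tanh\ip xe\big)\ \mathrm{Cov}_{\beta_z}\big(y_j,\tanh y_j\big)
\]
has integral zero against the law of $z$. The first factor is positive, because $\alpha_z$ has a density on the fiber. The second is nonnegative, and vanishes only if $y_j$ is $\beta_z$-a.s.\ constant. Therefore $y=S(z)$, with $S\in L^2_{\mathrm{loc}}(U)$ and $M^\top S=\nabla u$. If $k=0$, the theorem holds with $H=0$, so we assume $k\ge1$.

\smallskip
\emph{Step 3: A shear that preserves the marginals.}
Take $\rho_0\in C_c^\infty(\Omega)$ with $0\le\rho_0\d x\le\pi_1$. Put $f(z)=\int\rho_0(z+s)\d s$ and $U_0=\{f>0\}$. For $z\in U_0$ define
\[
a(z+s)=\ip se-\frac1{f(z)}\int\ip{s'}e\rho_0(z+s')\d s',\qquad w_0(z)=\int a^2\rho_0\d s .
\]
These functions are smooth, $w_0>0$, and $\int a\rho_0\d s=0$. Fix $\xi\in C_c^\infty(U_0;V)$, with support $E$, and set
\[
Z_t(x)=z+t\,a(x)\xi(z).
\]
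For small $|t|$ and $s$ in a bounded set, $z\mapsto Z_t(z+s)$ is a diffeomorphism of $V$ that fixes the complement of $E$. So $(Z_t)_\#(\rho_0\d x)$ and $(Z_t)_\#(a\xi\rho_0\d x)$ have densities $f_t$ and $j_t$ that are smooth in $(t,z)$. They satisfy $\partial_tf_t+\dv j_t=0$. Moreover, $j_t$ is supported in $E$, $f_t>0$ on $E$, and $j_0=0$.

We undo the change of density by Moser's method \cite{moser}. The flow $\Theta_t$ of the smooth field $j_t/f_t$ pushes $f$ to $f_t$. Put $z_t=\Theta_t^{-1}\circ Z_t$. Then
\begin{equation}\label{eq:zt}
(z_t)_\#(\rho_0\d x)=f\d z,\qquad z_t=z+t\,a\xi+O(t^2),
\end{equation}
where the expansion uses $j_0=0$. Consequently
\[
\pi^t\triangleq\pi-(\id,T)_\#(\rho_0\d x)+(\id,S\circ z_t)_\#(\rho_0\d x)
\]
belongs to $\Pi(\pi_1,\pi_2)$. Approximating $S$ in $L^1(f\d z)$ by continuous functions shows that $S\circ z_t\to T$ in $L^1(\rho_0\d x)$. So $\pi^t\to\pi$ weakly.

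\smallskip
\emph{Step 4: The second variation.}
Since $z_t$ and $z$ have the same law under $\rho_0$,
\begin{align*}
I_1(t)&\triangleq\big(C(\pi^t)-C(\pi)\big)e=\int\big(S(z_t)-S(z)\big)\ip se\,\rho_0\d x,\\
I_2(t)&\triangleq\ip M{C(\pi)-C(\pi^t)}=\int\ip{\nabla u(z_t)}{z_t-z}\,\rho_0\d x .
\end{align*}
We claim that
\begin{equation}\label{eq:taylor}
I_1(t)=-t\int S\dv(w_0\xi)\d z+O(t^2),\qquad
I_2(t)=\frac{t^2}2\int w_0\,\xi^\top D^2u\,\xi+O(t^3).
\end{equation}
First replace $S$ and $u$ in the two integrals by arbitrary smooth functions. The first expansion follows from \eqref{eq:zt} and $\int a\ip se\rho_0\d s=w_0$. For the second, add $\int(u(z)-u(z_t))\rho_0\d x=0$ to $I_2$ and apply Taylor's formula.

In general, change variables from $z$ to $z_t$ at fixed $s$. This gives $I_1(t)=\int Sm_t\d z$ and $I_2(t)=\int\ip{\nabla u}{n_t}\d z$. The functions $m_t,n_t$ are smooth in $(t,z)$, supported in $E$, and independent of $S$ and $u$. So $I_1,I_2$ are smooth in $t$, and their Taylor coefficients depend continuously on $S,\nabla u\in L^1(E)$. Mollifying $S$ and $u$ proves \eqref{eq:taylor}.

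Local stability gives $|I_1(t)|^2\le2I_2(t)$ for small $t$. Hence
\begin{equation}\label{eq:second}
\Big|\int S\dv(w_0\xi)\d z\Big|^2\le\int w_0\,\xi^\top D^2u\,\xi\qquad\text{for all }\xi\in C_c^\infty(U_0;V).
\end{equation}

\smallskip
\emph{Step 5: Construction of $H$.}
The Hessian $D^2u$ is a locally finite measure. For $\xi$ supported in a fixed compact set, the right side of \eqref{eq:second} is therefore at most $K\sup|\xi|^2$. Since $w_0$ is smooth and positive, $S\in BV_{\mathrm{loc}}(U_0)$. Such sets $U_0$ cover $U$.

Put $\nu=|DS|+\tr D^2u$, and write $DS=P\nu$ and $D^2u=A\nu$. Viewing $M$ as a map on $V$, we have $A=M^\top P=P^\top M\succeq0$. By approximation, \eqref{eq:second} extends to
\[
\Big|\int w_0P\xi\d\nu\Big|^2\le\int w_0\,\xi^\top A\xi\d\nu
\]
for all bounded Borel $\xi$ with compact support in $U_0$. Let $A^+$ be the pseudoinverse of $A$, and let $v\in\R^q$ be a unit vector. Choosing $\xi=(I-A^+A)P^\top v$ on a compact set, and $0$ elsewhere, makes the right side zero. It follows that $P=PA^+A$ holds $\nu$-a.e. Define
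\[
H_V\triangleq PA^+P^\top\nu .
\]
This measure is positive semidefinite and independent of $\rho_0$ and $e$. It satisfies $H_VM=PA^+A\,\nu=DS$.

Next choose $\xi=A^+P^\top v\,\mathbf 1_F$, where $F$ is a Borel set, relatively compact in $U_0$, on which this field is bounded. The finite number $I=\int_Fw_0\d(v^\top H_Vv)$ then satisfies $I^2\le I$. Exhausting $U_0$ by such sets gives
\[
\int_{U_0}w_0\d H_V\preceq I_q .
\]
In particular $H_V$ is locally finite, and item 1 follows.

For item 3, take nonnegative $\rho_j\in C_c^\infty(\{\rho>0\})$ increasing pointwise to $\rho$. The weights $w_j(z)=\min_a\int(\ip se-a)^2\rho_j\d s$ increase and are at most $w_e$. Their limit is $w_e$. Indeed, if the limit is finite on a fiber where $\rho\not\equiv0$, the minimizing values of $a$ stay bounded, and Fatou's lemma applies along a convergent subsequence. Monotone convergence now gives \eqref{eq:var}.

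For item 2, take $\rho=\theta\mathbf 1_{B(x_0,\ell)}$. Then $\partial_eW=-\ip{x-x_0}e\rho$. By symmetry of the fibers and integration by parts,
\[
w_e(z)=\int\ip{x-x_0}e^2\rho\d s=\int W\d s .
\]
So \eqref{eq:var} becomes \eqref{eq:ball}.

\smallskip
\emph{Step 6: The invertible case.}
It remains to treat stable pairs with $k=p=q$. By Step 1, $T=M^{-\top}\nabla u$, and item 1 holds with $H=M^{-\top}D^2u\,M^{-1}$. Item 3 is empty. For item 2, monotone convergence allows us to assume that the closed ball lies in $\Omega$.

Let $e$ be any unit vector. In the part of $\pi$ whose first marginal is $\theta\mathbf 1_{B(x_0,\ell)}\d x$, replace $x$ by its reflection $x-2\ip{x-x_0}ee$. The marginals do not change, and $C(\pi)$ changes by $-2be^\top$, where
\[
b=\theta\int_{B(x_0,\ell)}T(x)\ip{x-x_0}e\d x=\Big(\int W\d H\Big)Me .
\]
By \eqref{eq:stable}, $|b|^2\le\ip{Me}b$. Hence $|b|\le|Me|$, and so $\ip{Me}b\le|Me|^2$. Since $Me$ takes every direction, this is \eqref{eq:ball}. \qed

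\subsection{Proof of Corollary \ref{cor:main}}

For the densities of the measures with respect to $\tr H+\mathrm dx$, positivity gives
\[
|f^\top HMh|^2\le(f^\top Hf)\,\big((Mh)^\top H(Mh)\big),\qquad \norm{HM}^2\le\tr H\ \tr(M^\top HM).
\]
Item 1 follows from the Cauchy--Schwarz inequality, \eqref{eq:ball}, and the bound $W\ge3\theta\ell^2/8$ on $B(x_0,\ell/2)$.

In item 2, the restriction of $\rho$ to each fiber is a mixture of Gaussians with variance $\tau^2$ in the direction $e$. Hence $w_e\ge\tau^2\int\rho\d s$, and \eqref{eq:var} applies.

In item 3, we have $\tr(M^\top HM)=\dv(M^\top T)\le K\d x$ locally. The second pointwise inequality shows that $DT$ is absolutely continuous and that $\norm{\nabla T}^2\d x\le K\tr H$.

For item 4, up to a null set, $U$ is a countable union of sets on which the $BV$ map $S$ is Lipschitz \cite[Theorem 5.34]{afp}. The law of $z$ is absolutely continuous and concentrated on $U$. \qed

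\subsection{An exchange lemma}

The next lemma is used for Theorems \ref{thm:sd} and \ref{thm:growth}. Write $B_j=B(x_0,j\ell)$. Let $\mu$ be a finite measure of compact support whose restriction to $B_4$ has a density in $[\theta_0,\theta_1]$, with $\theta_0>0$. Let $T$ be a Borel map into a compact set $\Y$, and put $\pi^0=(\id,T)_\#\mu$. Let $\pi^1$ be a plan on $\R^p\times\Y$ whose first marginal is at most $\mu$, and put $\gamma=\pi^0+\pi^1$.

Fix unit vectors $e\in\R^p$ and $f\in\R^q$, and write $y_f=\ip yf$. An \emph{exchange along $e$} is a nonnegative measure of the form
\[
\gamma'=\gamma+\int\big(\delta_{(x,y')}+\delta_{(x+\ell e,y)}-\delta_{(x,y)}-\delta_{(x+\ell e,y')}\big)\d\eta(x,y,y'),
\]
with $\eta$ a finite measure on $B_3\times\Y\times\Y$. It has the marginals of $\gamma$, and $C(\gamma')-C(\gamma)=be^\top$ with $b=\ell\int(y-y')\d\eta$.

\begin{lemma}\label{lem:exchange}
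Let $\sigma\ge0$, $t>0$ and $L\ge1$. Assume the following.
\begin{enumerate}[label=(\alph*)]
\item Every exchange along $e$ satisfies $b_f^2\le L(t^2+\sigma|b_f|)$.
\item There is $\Gamma\ge0$ with $\int\Gamma\d\pi^1\le t^2$ such that
\[
\Gamma(x,T(x))=0,\qquad \sigma h\big(y_f-T_f(x+he)\big)\le\Gamma(x,y),
\]
whenever $y\in\Y$, $h\in\R$, and $x,x+he$ lie in a fixed subset of $B_4$ of full measure.
\end{enumerate}
Then $\int_{B_1\times\Y}|y_f-T_f(x)|\d\pi^1\le Kt$, where $K=K(\theta_0,\theta_1,\ell,L)$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
By (a), $|b_f|\le L(t+\sigma)$. For each sign, restrict $\frac{\theta_0}{4\theta_1}\gamma$ to the set where $x\in B_3$ and $\pm(y_f-T_f(x+\ell e))>0$. Let $\eta$ be its image under $(x,y)\mapsto(x,y,T(x+\ell e))$. The two measures removed from $\gamma$ are at most $\gamma/4$ and $\pi^0/2$, so $\eta$ defines an exchange. Adding the bounds for the two signs gives
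\begin{equation}\label{eq:long}
\int_{B_3\times\Y}|y_f-T_f(x+\ell e)|\d(\pi^0+\pi^1)\le K(t+\sigma).
\end{equation}
If $\sigma\le t$, we use
\[
|y_f-T_f(x)|\le|y_f-T_f(x+\ell e)|+|T_f(x+\ell e)-T_f(x)| .
\]
Since $\pi^1_1\le\mu$, the integrals of both terms are controlled by \eqref{eq:long}.

If $\sigma>t$, taking $y=T(x)$ in (b) shows that $m=\partial_eT_f$ is a nonnegative measure on $B_4$. By \eqref{eq:long},
\[
\ell\,m(B_2)\le\int_{B_3}\big(T_f(x+\ell e)-T_f(x)\big)\d x\le K\sigma .
\]
Put $h=\ell t/\sigma<\ell$. By (b) with $\pm h$ and monotonicity, for a.e.\ $x\in B_1$,
\[
|y_f-T_f(x)|\le T_f(x+he)-T_f(x-he)+\frac{\Gamma(x,y)}{\sigma h}.
\]
The integral of the right side over $B_1\times\Y$ against $\pi^1$ is at most $2\theta_1h\,m(B_2)+t/\ell\le Kt$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sd} and Corollary \ref{cor:compact}}

\emph{Step 1: A change of variables.}
Put $M=C(\pi)$. By \eqref{eq:sdexp}, every $\pi'\in\Pi(\alpha,\beta)$ satisfies
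\[
\norm{C(\pi')-C(\pi)}^2\le2\int\Big(\ip{Mx}y+\tfrac14|x|^2|y|^2\Big)\d(\pi-\pi').
\]
Since $p>q$, we can choose orthonormal coordinates in which $Mx=(\sigma_ix_i)_{i\le q}$ and $e_p$ is any prescribed unit vector of $\ker M$. Set
\[
\chi(x)=(x_1,\dots,x_{p-1},|x|^2),\qquad \Psi(y)=\big(\sigma_1y_1,\dots,\sigma_qy_q,0,\dots,0,\tfrac14|y|^2\big).
\]
The measure $\tilde\alpha=\chi_\#\alpha$ is absolutely continuous. Let $\tilde\pi=(\chi,\id)_\#\pi$. Every $\pi'\in\Pi(\tilde\alpha,\beta)$ lifts to $\Pi(\alpha,\beta)$ by gluing. Calling the new source variable $x$ again, we obtain
\begin{equation}\label{eq:sdstable}
\Big|\int y_ix_i\d(\pi'-\tilde\pi)\Big|^2\le2G(\pi')\quad(i\le q),\qquad G(\pi')\triangleq\int\ip{\Psi(y)}x\d(\tilde\pi-\pi').
\end{equation}
In particular $\tilde\pi$ is optimal for the cost $-\ip{\Psi(y)}x$. Take Lipschitz Kantorovich potentials $u,v$ on large balls, so that $\Gamma=u(x)+v(y)-\ip{\Psi(y)}x\ge0$ and $G(\pi')=\int\Gamma\d\pi'$.

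We have $\Psi(y)=\nabla u(x)$ for $\tilde\pi$-a.e.\ $(x,y)$, which determines $y_i$ when $\sigma_i>0$. When $\sigma_i=0$, the cost does not depend on $x_i$. Step 2 of the proof of Theorem \ref{thm:main} then applies, conditioning on the other coordinates of $x$ and using \eqref{eq:sdstable} in place of \eqref{eq:face}. So $y_i$ is again determined by $x$. Thus $\tilde\pi$ is induced by a map $\tilde T$, and $\pi$ is induced by $T=\tilde T\circ\chi$.

\smallskip
\emph{Step 2: Difference quotients.}
Let $B_1\subset B_4$ be balls as in Lemma \ref{lem:exchange}, with $\tilde\alpha\ge\theta_0\d x$ on $B_4$. Put $\mu=\theta_0\mathbf 1_{B_4}\d x$. For small $h\in\R^p\setminus\{0\}$ define
\[
\pi^1=\frac{\theta_0}2\int_{B_1}\big(\delta_{(x,\tilde T(x+h))}+\delta_{(x+h,\tilde T(x))}\big)\d x,\qquad
\pi'=\tilde\pi-(\id,\tilde T)_\#\pi^1_1+\pi^1 .
\]
Then $\pi'\in\Pi(\tilde\alpha,\beta)$ and $\pi'\ge\pi^1$. Moreover,
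\[
G(\pi')=\frac{\theta_0}2\Big(\int_{B_1+h}-\int_{B_1}\Big)\ip{\Psi(\tilde T(x))}h\d x\le K|h|^2\triangleq t^2 .
\]
We apply the lemma with $e$ and $f$ the $i$-th coordinate vectors and $\sigma=\sigma_i$. Condition (b) follows by taking $y'=\tilde T(x')$ in the identity
\begin{equation}\label{eq:four}
\Gamma(x,y)+\Gamma(x',y')-\Gamma(x',y)-\Gamma(x,y')=\ip{\Psi(y)-\Psi(y')}{x'-x}.
\end{equation}
For (a), perform the exchange inside $\tilde\pi+\pi'\ge\gamma$ and divide by $2$. This gives a coupling $\pi''$ with $2G(\pi'')=G(\pi')-\sigma_ib_i$. Applying \eqref{eq:sdstable} to $\pi'$ and $\pi''$ yields
\[
|b_i|\le\sqrt2\,t+2\sqrt{t^2+\sigma_i|b_i|},
\]
so (a) holds with $L=12$. Summing the conclusion over $i$ gives $\int_{B_1}|\tilde T(x+h)-\tilde T(x)|\d x\le K|h|$. Hence $|D\tilde T|(B_1)\le K$.

\smallskip
\emph{Step 3: Conclusion.}
Choose $e_p$ along the projection of $x_0$ on $\ker M$. Then $x_p\ge\ell/2$ on $B(x_0,3\ell/2)$. There $\chi$ is a diffeomorphism with bi-Lipschitz constants depending only on $R$ and $\ell$, and $\tilde\alpha\ge\frac\theta{2R}\d x$ on its image. Cover $\chi(B(x_0,\ell))$ by a bounded number of balls whose fourfold dilates lie in that image. Step 2 and a change of variables prove the theorem.

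For the corollary, take a sequence of optimal maps. They are uniformly bounded. For \textsf{GW-IP}, Corollary \ref{cor:main} bounds their variation locally on the open set where the density is positive. For \textsf{GW-SD}, center the measures and pass to a subsequence along which hyperplanes containing the subspaces $V$ converge. Theorem \ref{thm:sd} then gives the same bounds off the limit hyperplane. Compactness in $BV$ \cite{afp} and a diagonal argument give a subsequence that converges $\alpha$-a.e., hence in $L^2(\alpha)$. \qed

\section{Appendix for Section 4}

\subsection{A family of explicit minimizers}

Let $z$ be uniform on $Q$, and put $\Sigma=\E zz^\top$. The first step below is a Procrustes inequality of the kind used in \cite{tu}.

\begin{lemma}\label{lem:model}
Let $1\le k\le q\le p$. There are $b,\epsilon_0>0$ with the following property. Let $\psi\in C_c^2(Q)$ and $g\in(H^1\cap L^\infty)(Q;\R^{q-k})$ satisfy
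\[
\int\psi=0,\qquad \int gz^\top=0,\qquad \sup\norm{D^2\psi}\le\epsilon_0,\qquad \norm{\nabla g}_{L^2}\le\epsilon_0 .
\]
Put $T(x)=S(z)=(z+\Sigma^{-1}\nabla\psi(z),\,g(z))$. Then $T$ induces the unique minimizer of \textsf{GW-IP} between $\alpha_0$ and $T_\#\alpha_0$. Its cross-moment matrix is $C^*=\diag(\Sigma,0)$, and \eqref{eq:ident} holds with $\kappa=\kappa(p,q,k,r)>0$.
\end{lemma}

\begin{proof}
Every coupling $\pi$ is the law of $(x,S(z'))$, where $x=(z,s)\sim\alpha_0$ and $z'$ is uniform on $Q$. Put $D=(\E|z'-z|^2)^{1/2}$.

\emph{Step 1: Rigidity of the box.}
Choose an orthogonal matrix $O$ such that $N=\E z'(Oz)^\top$ is symmetric and positive semidefinite. The second moment matrices of $z'\pm Oz$ are $A_\pm=\Sigma+O\Sigma O^\top\pm2N$. Put $\eta^2=\E|z'-Oz|^2=\tr A_-$. Since $A_+\succeq\Sigma$,
\[
\lambda_{\min}(\Sigma)\eta^2\le\ip{A_+}{A_-}=\norm{\Sigma+O\Sigma O^\top}^2-4\norm N^2\le4\big(\norm\Sigma^2-\norm{\E z'z^\top}^2\big).
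\]
Let $m$ and $\Lambda$ be the mean and covariance of $z$. Comparing the moments of $z'$ and $Oz$ gives $|Om-m|\le\eta$ and $\norm{O\Lambda-\Lambda O}\le K\eta$. Since $\Lambda$ is diagonal with distinct entries, the off-diagonal entries of $O$ are at most $K\eta$ in absolute value. Since no coordinate of $m$ vanishes, $\norm{O-I}\le K\eta$. Hence $D\le K\eta$.

Also $\norm{\E z's^\top}=\norm{\E(z'-z)s^\top}\le b\sqrt p\,D$. So for $b$ small, the matrix $C_0=\E(z',0)x^\top$ satisfies
\[
\norm{C_0}^2\le\norm{C^*}^2-cD^2,\qquad \norm{C_0-C^*}\le KD .
\]

\emph{Step 2: The perturbation.}
Let $\zeta=(\Sigma^{-1}\nabla\psi,g)$. The hypotheses give $\E\zeta(z)x^\top=0$. So the plan of $T$ has matrix $C^*$, and
\[
C(\pi)=C_0+F,\qquad F=\E\big(\zeta(z')-\zeta(z)\big)x^\top .
\]
By \cite{hajlasz}, there is $\bar g$ with $\norm{\bar g}_{L^2}\le K\norm{\nabla g}_{L^2}$ and $|g(z')-g(z)|\le|z'-z|(\bar g(z)+\bar g(z'))$ for $z,z'$ outside a null set. Hence $\norm F\le K\epsilon_0D$. Using $\E\ip{z'}{\nabla\psi(z')}=0$ and $\E\psi(z)=\E\psi(z')$, we also get
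\[
|\ip{C^*}F|=|\E\ip z{\nabla\psi(z')}|=\big|\E\big[\psi(z)-\psi(z')-\ip{\nabla\psi(z')}{z-z'}\big]\big|\le\epsilon_0D^2 .
\]
Expand $\norm{C_0+F}^2$ and take $\epsilon_0$ small. With $C=C(\pi)$, this gives $\norm C^2\le\norm{C^*}^2-cD^2$ and $\norm{C-C^*}\le KD$. Uniqueness follows, and so does
\[
\norm{C-C^*}^2\le K\big(\norm{C^*}-\norm C\big).
\]

\emph{Step 3: Identifiability.}
By scaling, let $r=1$. Fix $M\in\F_1$ and let $\pi$ be optimal for $M$. Then $\U(M)-\U(M^*)$ is the sum of the nonnegative terms $\norm{C^*}-\norm C$ and $\norm C-\ip MC$. We have
\[
\big\lVert\norm CM-C\big\rVert^2\le2\norm C\big(\norm C-\ip MC\big),\qquad
\norm{C^*}\,\norm{M-M^*}\le\big\lVert\norm CM-C\big\rVert+2\norm{C-C^*}.
\]
Together with Step 2, these inequalities give \eqref{eq:ident}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:h1}: Exact regularity}

Lemma \ref{lem:model} with $\psi=0$ shows that 1 implies 2, and 2 clearly implies 3. Assume 3. Then Theorem \ref{thm:main} applies with $M=\diag(\Sigma,0)$. Taking for $\rho$ the density of $\alpha_0$, the weight $w_e$ is a positive constant on $Q$. So $\tr H_V(Q)<\infty$ by \eqref{eq:var}. Also $M^\top S=\Sigma z$ is Lipschitz on $Q$. As in the proof of Corollary \ref{cor:main}(3), $DS$ is absolutely continuous and $\norm{\nabla S}^2\d z\le(\tr\Sigma)\tr H_V$. Hence $g\in H^1(Q)$. \qed

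\subsection{Proof of Theorem \ref{thm:schatten}: Schatten threshold}

An optimal plan maximizes $\norm{C(\pi)}_{a'}$ among plans with its marginals.

\emph{Item 1.}
For $1<a'\le2$, the inequality of Ball, Carlen and Lieb \cite{bcl} states that
\[
\tfrac12\big(\norm{A+A'}_{a'}^2+\norm{A-A'}_{a'}^2\big)\ge\norm A_{a'}^2+(a'-1)\norm{A'}_{a'}^2 .
\]
Since $\norm\cdot_{a'}\ge\norm\cdot$, the function $\norm\cdot_{a'}^2-(a'-1)\norm\cdot^2$ is convex. Put $C=C(\pi)$. The matrix $2\norm C_{a'}M^*/r$ is a subgradient of $\norm\cdot_{a'}^2$ at $C$. So for $\Delta=C(\pi')-C$ with $\pi'\in\Pi(\pi_1,\pi_2)$,
\[
0\ge\norm{C+\Delta}_{a'}^2-\norm C_{a'}^2\ge\frac{2\norm C_{a'}}r\ip{M^*}\Delta+(a'-1)\norm\Delta^2 .
\]
This is the claim, because $1/(a'-1)=a-1$.

\emph{Item 2.}
Now $a'>2$. Fix $\vartheta\in(2/a',1)$. Let $g$ be a $\vartheta$-H\"older and nowhere differentiable function on $[1,2]$, such as a Weierstrass function. Subtract a constant so that $\int gz\d z=0$. Let $\alpha$ be uniform on $(1,2)\times(-b,b)$, and let $\beta$ be its image under $T(z,s)=(z,\epsilon g(z))$. This map has infinite variation on every ball in the rectangle.

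Represent a coupling by $(z,s,z')$ as in Lemma \ref{lem:model}. Then $D\le1$ and $\Sigma=7/3$. The entries of $C(\pi)$ satisfy
\begin{gather*}
c_{11}=\Sigma-D^2/2,\qquad |c_{12}|\le bD,\\
|c_{21}|=\epsilon|\E g(z')(z-z')|\le K\epsilon D,\qquad |c_{22}|=\epsilon|\E(g(z')-g(z))s|\le K\epsilon D^\vartheta .
\end{gather*}
The largest singular value of a $2\times2$ matrix is given by
\[
2\sigma_1=\sqrt{(c_{11}+c_{22})^2+(c_{12}-c_{21})^2}+\sqrt{(c_{11}-c_{22})^2+(c_{12}+c_{21})^2}.
\]
For small $b$ and $\epsilon$ we have $c_{11}\pm c_{22}\ge1/2$, so $\sigma_1\le c_{11}+c_{12}^2+c_{21}^2\le\Sigma-D^2/4$. The second singular value is at most the distance from $C(\pi)$ to $\diag(c_{11},0)$, so $\sigma_2\le D^\vartheta/8$. For finite $a'$, using $\vartheta a'>2$, we get
\[
\sigma_1^{a'}+\sigma_2^{a'}\le\Sigma^{a'}-D^2/4+D^2/8 .
\]
For $a'=\infty$ the bound on $\sigma_1$ suffices. In both cases the maximum $\Sigma$ of $\norm{C(\pi)}_{a'}$ is attained only when $D=0$. \qed

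\section{Appendix for Section 5}

\subsection{Duality}\label{app:dual}

Put $\Phi(t)=\lambda(e^{t/\lambda}-1)$, and $\Phi(t)=t$ if $\lambda=\infty$. The duality theorem for unbalanced transport \cite{lms} gives
\begin{equation}\label{eq:dual}
\U(M)=\sup\Big\{-\int\Phi(u)\d\alpha-\int\Phi(v)\d\beta\ :\ u(x)+v(y)\ge\ip{Mx}y\text{ on }\X\times\Y\Big\},
\end{equation}
where $u,v$ are continuous. The sign of the cost is immaterial, since adding a constant to it amounts to rescaling $\alpha$ and shifting the value.

We may replace $u,v$ by mutually conjugate functions, which are convex and $rR$-Lipschitz. Then $|u(x)+v(y)|\le KrR^2$. For $\lambda<\infty$, optimizing over the shifts $(u+t,v-t)$ makes $\int e^{u/\lambda}\d\alpha=\int e^{v/\lambda}\d\beta$. For $\lambda=\infty$, we shift so that $u(0)=0$. In both cases $|u|,|v|\le KrR^2$, and the supremum is attained by the Arzel\`a--Ascoli theorem.

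For a maximizer put $\Gamma=u(x)+v(y)-\ip{Mx}y\ge0$. Direct substitution gives
\begin{equation}\label{eq:decomp}
J(M,\pi)-\U(M)=\int\Gamma\d\pi+\lambda\mathrm D_{\mathrm{KL}}(\pi_1\,|\,e^{u/\lambda}\alpha)+\lambda\mathrm D_{\mathrm{KL}}(\pi_2\,|\,e^{v/\lambda}\beta).
\end{equation}
For $\lambda=\infty$ the last two terms are the marginal constraints. In particular the optimal marginals are $e^{u/\lambda}\alpha$ and $e^{v/\lambda}\beta$. Since $\mathrm D_{\mathrm{KL}}$ dominates the squared Hellinger distance, plans for which \eqref{eq:decomp} is at most $1$ have bounded mass. All of this also holds for the empirical measures.

\subsection{Proof of Theorem \ref{thm:growth}: Uniform quadratic growth}

Let $u,v,\Gamma$ correspond to $M^*$, and put $C^*=C(\pi^*)$.

\emph{Step 1: Stability with free marginals.}
We show that every plan $\pi'$ of mass at most a constant satisfies
\begin{equation}\label{eq:ustable}
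\norm{\pi'_1-\pi^*_1}_{\mathrm{TV}}+\norm{\pi'_2-\pi^*_2}_{\mathrm{TV}}+\norm{C(\pi')-C^*}\le K\sqrt{G(\pi')}.
\end{equation}
The bounds on the marginals follow from \eqref{eq:decomp} and the Hellinger bound. Put $C=C(\pi')$, and let $C_\perp$ be its component orthogonal to $M^*$. Global optimality gives $G(\pi')\ge r\norm C-\ip{M^*}C$. Since $\norm{M^*}=r$, this implies $\norm{C_\perp}^2\le2\norm C\,G(\pi')/r$. The matrix $C^*$ is parallel to $M^*$, and
\[
\ip{M^*}{C-C^*}=\int u\d(\pi'_1-\pi^*_1)+\int v\d(\pi'_2-\pi^*_2)-\int\Gamma\d\pi' .
\]
Since $u,v,\Gamma$ are bounded, the right side is at most $K\sqrt{G(\pi')}$ in absolute value. This proves \eqref{eq:ustable}.

\smallskip
\emph{Step 2: Exchanges.}
Let $t>0$ satisfy $t^2\ge G(\pi)$. Let $\pi^1\le\pi$ have first marginal $\pi_1\wedge\pi_1^*$. By \eqref{eq:ustable}, the remainder $\pi-\pi^1$ has mass at most $Kt$.

Since $p\ge q$, there are orthonormal vectors $e_1,\dots,e_q$ and an orthonormal basis $f_1,\dots,f_q$ with $M^*e_i=\sigma_if_i$. We apply Lemma \ref{lem:exchange} with $\pi^0=\pi^*$ and $(e,f,\sigma)=(e_i,f_i,\sigma_i)$. The density bounds hold because $u$ is bounded. Condition (b) follows from \eqref{eq:decomp} and from \eqref{eq:four} with $\Psi(y)=M^{*\top}y$.

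For (a), perform the exchange inside $\pi^*+\pi$ and divide by $2$. The resulting plan $\pi''$ has the marginals of $(\pi^*+\pi)/2$. By convexity of $G$,
\[
2G(\pi'')\le t^2+\sigma_i|\ip b{f_i}|,\qquad be_i^\top=2\big(C(\pi'')-C^*\big)-\big(C(\pi)-C^*\big).
\]
So \eqref{eq:ustable} gives (a). Summing over $i$ and letting $t$ decrease to $\sqrt{G(\pi)}$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}: Upper bound}

Let $\U_n(M)=\min_\pi J_n(M,\pi)$, and put $\eta=n^{-2/k}+\sigma_{k+1}+\delta$. Choose $\hat M$ of norm $r$ with $C(\hat\pi)=\norm{C(\hat\pi)}\hat M/r$. The mass of $\hat\pi$ is bounded by Appendix \ref{app:dual}.

\emph{Step 1: Upper deviation at $M^*$.}
We use the following bound \cite[Lemma 4]{chizat}. For $k\ge5$ and a probability measure $\mu$ on a ball of $\R^k$, the supremum of $|\int h\d(\mu_n-\mu)|$ over convex $1$-Lipschitz functions $h$ on that ball has expectation at most $Kn^{-2/k}$.

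Let $\hat u,\hat v$ be conjugate potentials for $\U_n(M^*)$. The functions $\Phi(\hat u)$ and $\Phi(\hat v)$ are convex and $K$-Lipschitz. By conjugacy, they change by at most $K\sigma_{k+1}$ when composed with the projections on the leading $k$ singular directions of $M^*$. These projections are deterministic. Inserting $\hat u,\hat v$ in \eqref{eq:dual} therefore gives
\[
\E\,\U_n(M^*)-\U(M^*)\le K\eta .
\]

\emph{Step 2: Lower deviations.}
For fixed $M$, insert the population potentials in the empirical dual problem. This bounds $\U_n(M)$ below by an average of $n$ bounded independent variables with mean $\U(M)$. Both $\U$ and $\U_n$ are $K$-Lipschitz, since optimal plans have bounded mass. Hoeffding's inequality on a $1/n$-net of $\F_r$ gives
\[
\E\sup_{M\in\F_r}\big(\U(M)-\U_n(M)\big)\le K\sqrt{\log n/n}\le K\eta .
\]
We have $\U_n(\hat M)\le J_n(\hat M,\hat\pi)\le\U_n(M^*)+\delta$. With \eqref{eq:ident} and Step 1, it follows that $\E\norm{\hat M-M^*}^2\le K\eta$.

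\emph{Step 3: The mean plan.}
Let $\bar\pi=\E\hat\pi$. The divergences are jointly convex and lsc, and $\E\alpha_n=\alpha$, $\E\beta_n=\beta$. Hence $J(M^*,\bar\pi)\le\E J_n(M^*,\hat\pi)$. Moreover,
\[
J_n(M^*,\hat\pi)=J_n(\hat M,\hat\pi)+\frac{\norm{C(\hat\pi)}}{2r}\norm{\hat M-M^*}^2 .
\]
Steps 1 and 2 give $G(\bar\pi)\le K\eta$. The quantity to be bounded equals $\int_{B\times\Y}|y-T_*(x)|\d\bar\pi$. If $G(\bar\pi)\le1$, Theorem \ref{thm:growth} bounds it by $K\sqrt\eta$. Otherwise $\eta\ge c$, and the mass bound suffices. \qed

\subsection{Proof of Theorem \ref{thm:lower}: Lower bound}

We perturb the potential by small bumps, as in \cite{hr}. Take $\alpha=\alpha_0$, and fix a ball $B(x_0,4\ell)$ in its support. Let $h=c_0n^{-1/k}$ with $c_0$ small. Choose $N\ge ch^{-k}$ disjoint cubes $Q_j=z_j+h(0,1)^k$ in the projection of $B(x_0,\ell/2)$. Fix a nonzero $\psi_0\in C_c^\infty((0,1)^k)$ with zero integral and $\sup\norm{D^2\psi_0}\le\epsilon_0$. For $\omega\in\{0,1\}^N$ put
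\[
\psi_\omega(z)=h^2\sum_j\omega_j\,\psi_0\big((z-z_j)/h\big).
\]
Lemma \ref{lem:model} with $g=0$ gives optimal maps $T_\omega=S_\omega(z)$. Their problems have rank $k$ and satisfy the assumptions of Section \ref{sec:stat} with common constants.

Generate the target sample as $S_\omega(Z_1),\dots,S_\omega(Z_n)$, where the $Z_i$ are uniform on $Q$ and independent of each other and of the source sample. With probability at least $1-nh^k\ge1/2$, no $Z_i$ falls in $Q_j$. On this event the data are the same for $\omega$ and for the vector $\omega'$ obtained by flipping $\omega_j$.

Let $A_j=B\cap\{z\in Q_j\}$. By the triangle inequality and independence, the expected errors on $A_j$ under $\omega$ and $\omega'$ add up to at least
\[
\frac12\int_{A_j}|T_\omega-T_{\omega'}|\d\alpha_0\ge ch^{k+1}.
\]
Summing over $j$ and averaging over $\omega$ gives an average risk of at least $cNh^{k+1}\ge cn^{-1/k}$. \qed

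\end{document}
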